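# Fourier collocation with a two-phase mobility is as hard as general linear systems on a grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of solving the Fourier collocation discretization of $-\nabla\cdot(M\nabla w)=\phi$ on a periodic grid of $N^d$ points, $d\in\{2,3\}$. If $1\le M\le K$, FFT-preconditioned conjugate gradients solve it in $\tilde O(N^d\sqrt K)$ operations. We prove that every invertible nearest-neighbor linear system on a grid of $n^d$ sites, with boundedly many unknowns and equations per site and condition number $\kappa$, reduces to this problem with $M\in\{1,K\}$, $N=\tilde O(n)$ and $K=\tilde O(\kappa^2)$. The same is true for the stationary Cahn–Hilliard equations with prescribed mobility. The mobilities that we construct oscillate at the grid scale. Hence, lowering the exponent of $\sqrt K$ for all two-phase mobilities would improve the conjugate gradient bound $\tilde O(n^d\kappa)$ for all such systems. A nearly linear planar solver with polylogarithmic dependence on $K$ would solve dense, polynomially conditioned $n\times n$ systems in $\tilde O(n^2)$ operations. We also prove a converse reduction, and we exhibit mobilities for which every graph Laplacian preconditioner leaves a condition number of at least $cK/\log^{2d}K$.

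## 1. Introduction

### 1.1. Problem of interest

Let $d\in\{2,3\}$, let $N\ge3$ be odd, and let $\nabla_N$ be the Fourier collocation gradient on $(\mathbb Z/N\mathbb Z)^d$. Given a mobility $1\le M\le K$ and a grid function $\phi$ of mean zero, we seek $w$ of mean zero such that
$$
A_Mw:=-\nabla_N\cdot(M\nabla_Nw)=\phi. \tag{1.1}
$$
We call $K$ the *contrast*, and we say that $M$ is *two-phase* if it takes only the values $1$ and $K$.

Park, Salgado and Wise [15] solve the stationary Cahn–Hilliard (CH) equations with variable mobility by a perturbed preconditioned gradient descent method. Its inner loop solves (1.1) with the fast Fourier transform (FFT). In their experiments the outer loop hardly notices the contrast, while the inner loop becomes more expensive as the contrast grows. We ask whether any algorithm, of whatever design, can remove this expense.

### 1.2. Literature

The operator $A_M$ is also that of the Moulinec–Suquet method [12], the starting point of FFT-based homogenization; see the survey [16]. For fixed accuracy the basic iteration takes $O(K)$ steps. The Eyre–Milton scheme [5] and conjugate gradients [19] take $O(\sqrt K)$. Better behavior has been obtained by changing the discretization [18], or, for finite elements with smooth coefficients, by adding a diagonal scaling [10]. We know of no bound $\tilde O(N^dK^{1/2-c})$, $c>0$, for (1.1) with general $M$.

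For the standard finite difference discretization the question is settled. Its matrix is a graph Laplacian, so the randomized algorithm of Spielman and Teng [17] solves it in nearly linear time at any contrast. Since Orszag [14], low-order schemes have been used to precondition spectral ones. One might therefore expect a similar result for (1.1).

Kyng and Zhang [9] showed that a structured class of linear systems can be as hard as general systems. They treated planar trusses and two-commodity Laplacians, and [4] treats Laplacians of simplicial complexes. Closest to our work is Augenstein [1], who compiles sparse systems into three-dimensional dielectrics for Maxwell's equations. We follow the strategy of these papers, which is to build linear equations out of small gadgets. Two things are different here. The equation is scalar and elliptic, so the gadget has to come from the discretization. Also, to reach the exponent $1/2$, we must control the grid size and the contrast up to logarithms.

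The benchmarks for general systems are as follows. Conjugate gradients on the normal equations use $\tilde O(\kappa)$ matrix-vector products, which is optimal for black-box matrices [2]. Solving dense $n\times n$ systems in nearly quadratic time is a long-standing open problem [3]; the best exponent of matrix multiplication that we have seen announced is $9/4$ [13]. For sparse systems with $\nu$ nonzero entries, conjugate gradients take $O(\nu^2)$ exact operations; see [7] for the bit complexity.

Our results have limits. Apart from Theorem 4.4, the hardness statements are reductions, and they give lower bounds only if general systems are hard. They concern the worst case: our mobilities contain stripes one grid point wide, and we also choose the right-hand side. We make no claim about mobilities that are smooth on the grid scale. Finally, we count operations in exact real arithmetic.

### 1.3. Summarized contributions

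1. We prove that two-phase instances of (1.1) simulate every invertible nearest-neighbor system on a grid of the same dimension, symmetric or not (Theorem 3.6). With boundedly many unknowns and equations per site, the grid grows by a polylogarithmic factor, and condition number $\kappa$ becomes contrast $\tilde O(\kappa^2)$. The main tool is an explicit pattern of stripes that forces three potentials to satisfy $5p_0=4p_1+p_2$.

2. It follows that a solver of cost $\tilde O(N^3K^{1/2-c})$, $0<c\le1/2$, for all two-phase mobilities in three dimensions would solve all such three-dimensional systems in $\tilde O(n^3\kappa^{1-2c})$ operations. We know of no algorithm that does so. A nearly linear solver with polylogarithmic dependence on $K$ would solve polynomially conditioned dense systems in $\tilde O(n^2)$ operations if $d=2$, and polynomially conditioned sparse systems in $\tilde O(\nu^{3/2})$ operations if $d=3$. The same conclusions hold for CH solvers (Corollaries 4.1 and 4.3).

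3. We show unconditionally that, for some two-phase mobilities, no graph Laplacian preconditions $A_M$ better than the unweighted one, up to logarithms of $K$ (Theorem 4.4).

4. We reduce (1.1) back to a nearest-neighbor system. Among algorithms with polylogarithmic dependence on the conditioning, the two problems therefore have the same complexity exponent (Theorem 4.5).

### 1.4. Organization

Section 2 fixes notation and proves an aliasing estimate. Section 3 constructs the pattern of stripes and proves the main theorem. Section 4 derives the consequences and the converse.

## 2. Preliminaries

The letters $c,C$ denote positive absolute constants. The symbol $\tilde O$ hides factors that are polynomial in the parameter $q$ below and in the logarithms of the other parameters, including $1/\varepsilon$. An operation is an arithmetic operation or a comparison of real numbers.

### 2.1. Collocation and lattice systems

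The grid has unit spacing, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the unweighted Euclidean product and norm. We write $\|\cdot\|_S$ when the sum is restricted to a set $S$. We have $\nabla_N=(D_1,\dots,D_d)$, where $D_j$ is the Fourier multiplier with symbol $i\xi_j$ on $\frac{2\pi}N\mathbb Z^d\cap(-\pi,\pi)^d$. Each $D_j$ is real and skew-symmetric. If $\bar v$ is the mean of $v$, then
$$
\tfrac{2\pi}{N}\|v-\bar v\|\le\|\nabla_Nv\|\le\pi\sqrt d\,\|v\|. \tag{2.1}
$$
The symbols $\nabla$ and $\partial_j$ denote ordinary derivatives of functions on $\mathbb R^d$. Set $\|v\|_M^2:=\langle A_Mv,v\rangle$. An *$\varepsilon$-approximation* of $w$ is a grid function $\tilde w$ with $\|\tilde w-w\|_M\le\varepsilon\|w\|_M$.

**Definition 2.1** (lattice system). An *$(n,q,\kappa)$-lattice system* is a real square system $Bx=b$ with $\|B\|\le1$ and $\|B^{-1}\|\le\kappa$, whose unknowns and equations are assigned to the sites of $\{1,\dots,n\}^d$. Each site has at most $q$ unknowns and at most $q$ equations. An equation involves only unknowns of its own site and of the nearest neighbors.

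The bound $\kappa$ is part of the input. To *solve* a system means to compute $B^{-1}b$ with relative Euclidean error at most $\varepsilon$.

### 2.2. Steps and aliasing

Let $m\ge9$ be an integer, $\ell:=20m$ and $\vartheta:=2\pi/5$. Following the classical construction of cutoffs [6, §1.3], let $\chi$ be the Heaviside function convolved $m$ times with $\frac1{20}\mathbf 1_{[0,20]}$. Then $\chi\in C^{m-1}$, $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[\ell,\infty)$. Placing each derivative on a different box function gives
$$
|\chi^{(j)}|\le10^{-j},\qquad 0\le j\le m-1. \tag{2.2}
$$
Define the polynomials
$$
\Lambda_0(s):=\Big(1+\frac{s^2}{\vartheta^2}\Big)\Big(1+\frac{s^2}{4\vartheta^2}\Big),\qquad \Lambda_k(s):=\frac{s\Lambda_0(s)}{s+ik\vartheta},\quad k=\pm1,\pm2,
$$
and the real functions
$$
\delta(t):=\frac15\sum_{|k|\le2}e^{ik\vartheta t},\qquad Y:=\Lambda_0(\partial)\chi,\qquad U(t):=\sum_{|k|\le2}e^{ik\vartheta t}\,\Lambda_k(\partial)\chi(t).
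$$
The function $\delta$ equals one on $5\mathbb Z$ and zero at the other integers. Since $\Lambda_k(0)=0$ for $k\ne0$, both $Y$ and $U$ vanish for $t\le0$ and equal one for $t\ge\ell$. Write $Y_j:=Y(\cdot-j\ell)$ and $U_j:=U(\cdot-j\ell)$. Then
$$
U_j'=5\delta\,Y_j',\qquad \sum_{t\in\mathbb Z}Y_j'(t)=1. \tag{2.3}
$$
The first identity follows from $(s+ik\vartheta)\Lambda_k=s\Lambda_0$ and $5\mid\ell$. The second holds because $Y'$ is the convolution of $\frac1{20}\mathbf 1_{[0,20]}$ with a function of integral one.

**Definition 2.2** (tame function). A *profile* is a function $e^{ik\vartheta t}f_1(t)f_2(t)$ with $|k|\le2$, where each $f_i$ is either $1$ or a translate, possibly reflected, of $\chi^{(j)}$ with $0\le j\le5$. A function on $\mathbb R^d$ is *tame* if it vanishes outside a cube of side $C_0\ell$ and is a linear combination, with coefficients of modulus at most $C_0$, of at most $C_0$ tensor products of profiles. A vector field is tame if its components are.

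Here $C_0$ is an absolute constant, large enough for the finitely many shapes used below. A tame function has grid norm at most $C\ell^{d/2}$.

**Lemma 2.3** (aliasing). *If $v$ is tame and supported in $[0,N]^d$, then*
$$
\|D_jv-\partial_jv\|\le C\ell^22^{-m},\qquad j=1,\dots,d.
$$

*Proof.* On a line parallel to the $j$-th axis, $v$ has the form $g(t)=\sum_{|k|\le2}e^{ik\vartheta t}g_k(t)$, where $g_k$ is a bounded combination of products $f_1f_2$. Each $g_k$ is constant near $\pm\infty$. These constants vanish, since $g$ has compact support and the exponentials are linearly independent.

Let $r:=m-6\ge3$. By (2.2) and the Leibniz rule, $\|g_k^{(r)}\|_{L^1}\le C\ell5^{-r}$. For $|\xi|<\pi$ and $l\in\mathbb Z\setminus\{0\}$ we have $|\xi+2\pi l-k\vartheta|\ge\pi|l|/5$. Hence
$$
|\hat g(\xi+2\pi l)|\le C\ell(\pi|l|)^{-r}.
$$
At integers $t$, the Poisson summation formula gives
$$
g'(t)-Dg(t)=\frac1N\sum_{\xi}e^{i\xi t}\sum_{l\ne0}2\pi il\,\hat g(\xi+2\pi l),
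$$
where $\xi$ runs over the $N$ grid frequencies. The inner sum is at most $C\ell2^{-m}$ in modulus. By Parseval's identity, so is the norm of $g'-Dg$ on the line. At most $C\ell^{d-1}\le C\ell^2$ grid lines meet the support of $v$, and the result follows. ∎

## 3. Linear systems in a two-phase medium

We shall set $M=K$ on a set $S$ of *stiff* grid points and $M=1$ elsewhere. A *block* is a closed cube $Q_i:=\ell(i+[0,1]^d)$ with $i\in\mathbb Z^d$. It is *full* if we declare all its grid points stiff. The *block averages* of a grid function $v$ are
$$
(\Pi v)(Q_i):=\langle\rho_i,v\rangle,\qquad \rho_i(y):=\prod_{j=1}^dY'_{i_j}(y_j).
$$
By (2.3), if $v$ is constant on a block, then its average there is that constant.

### 3.1. The lever

Let $I_k$, $k=0,1,2$, be the set of integers congruent to $\pm k$ modulo $5$.

**Definition 3.1** (lever). For $d=2$, the *lever* occupies the blocks $Q_{ij}$ with $0\le i\le2$ and $0\le j\le4$. A grid point $y\in Q_{ij}$ is declared stiff if $y_1$ lies in the set given by the table.

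| | $i=0$ | $i=1$ | $i=2$ |
|---|---|---|---|
| $j=4$ | $\mathbb Z$ | $\emptyset$ | $\mathbb Z$ |
| $j=3$ | $\mathbb Z$ | $\emptyset$ | $I_0$ |
| $j=2$ | $\mathbb Z$ | $I_0\cup I_1$ | $I_0\cup I_1$ |
| $j=1$ | $\mathbb Z$ | $I_1$ | $I_1$ |
| $j=0$ | $\mathbb Z$ | $I_1\cup I_2$ | $\mathbb Z$ |

Its *leads*, numbered $0,1,2$, are the adjacent blocks $Q_{-1,2}$, $Q_{30}$ and $Q_{34}$. For $d=3$ we take the product of everything with $[0,\ell]$ and omit the third block index.

The next lemma provides a nonconstant function that the lever allows, and a flux that enforces a linear constraint.

**Lemma 3.2** (mode and flux).

*(a) There is a function $\Phi$, a bounded combination of tensor products of profiles, with $\nabla\Phi=0$ at every stiff point of the lever. It equals $0$ for $y_1\le\ell$. For $y_1\ge2\ell$, it equals $1$ if $y_2\le\ell$ and $-4$ if $y_2\ge4\ell$.*

*(b) There is a tame vector field $\sigma$, which vanishes at all grid points other than the stiff points of the lever, such that*
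$$
5\,\nabla\cdot\sigma=4\rho_{00}+\rho_{04}-4\rho_{20}-\rho_{24}. \tag{3.1}
$$

*Proof.* Let $d=2$, and write $(f\otimes g)(y):=f(y_1)g(y_2)$. Consider the trigonometric polynomials of degree two
$$
P(t):=\Big(\frac{\cos\vartheta t-\cos2\vartheta}{1-\cos2\vartheta}\Big)^2,\qquad R(t):=\Big(\frac{\cos\vartheta t-\cos\vartheta}{1-\cos\vartheta}\Big)^2.
$$
On $I_0$ we have $P=R=1$ and $P'=R'=0$. Moreover, $R=R'=0$ on $I_1$, and $P=P'=0$ on $I_2$.

(a) Define
$$
\Phi:=U_1\otimes1-5(Y_1R)\otimes Y_1-5\big(Y_1(1-R)\big)\otimes Y_3. \tag{3.2}
$$
The three constant values can be read off from this formula, and they account for all full blocks. The remaining stiff points fall into three cases.

- In row $0$ we have $\Phi=U_1(y_1)$, and $U_1'=5\delta Y_1'$ vanishes on $I_1\cup I_2$.
- In rows $1$ and $2$ the last term of (3.2) is zero. If $y_1\in I_1$, the other two have zero gradient, because $\delta=R=R'=0$ there.
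- In rows $2$ and $3$ we have $Y_1(y_2)=1$. If $y_1\in I_0$, the last term has zero gradient. Thus $\partial_2\Phi=0$ and $\partial_1\Phi=5Y_1'-5Y_1'=0$.

(b) Let $\zeta:=Y_0-Y_2$ and $Z:=U_0-U_2$. Then $Z'=5\delta\zeta'$, and both $\zeta'$ and $\zeta-Z$ are supported in $[0,\ell]\cup[2\ell,3\ell]$. Define
$$
\begin{aligned}
\sigma_1&:=(\zeta P)\otimes Y_2'+\big(\zeta(1-P)\big)\otimes Y_0'+\tfrac15(\zeta-Z)\otimes(Y_4'-Y_0'),\\
\sigma_2&:=(\zeta P)'\otimes(Y_0-Y_2)+(\delta\zeta')\otimes(Y_4-Y_0).
\end{aligned}
$$
This field is supported in the blocks of the lever. In its divergence the terms containing $(\zeta P)'$ cancel, and so do those containing $\delta\zeta'$. What remains is $\frac15\zeta'\otimes(4Y_0'+Y_4')$, which proves (3.1).

It remains to check the support on the grid. The first term of $\sigma_1$ lives in row $2$ and vanishes on $I_2$. The second lives in row $0$ and vanishes on $I_0$. The third lives in the four corner blocks, which are full. The component $\sigma_2$ vanishes on $I_2$. On $I_1$ only its first term survives, and this lives in rows $0,1,2$. On $I_0$ it equals $\zeta'\otimes(Y_4-Y_2)$, which lives in rows $2,3,4$ of columns $0$ and $2$. All these points are stiff.

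For $d=3$, take $\Phi$ independent of $y_3$ and use the field $Y'(y_3)(\sigma_1,\sigma_2,0)$. ∎

### 3.2. Circuits

A *battery* is the full block $Q_0$, with leads $Q_{-e_1}$ and $Q_{e_1}$, labeled $-$ and $+$. A *device* is a lever or a battery, moved by any symmetry of the block lattice, reflections included. A *wire* is a union of full blocks that is connected through faces.

**Definition 3.3** (circuit). A *circuit* is a finite family of pairwise disjoint wires and pairwise disjoint devices. Every lead must belong to a wire, and the only wire blocks that meet a device are its leads. Let $b$ assign a real value $b_k$ to each battery $k$. A *state with battery values $b$* assigns a potential $p$ to every wire, in such a way that the potentials at the leads satisfy
$$
5p_0=4p_1+p_2\ \text{ at each lever},\qquad p_+-p_-=b_k\ \text{ at battery }k. \tag{3.3}
$$
We write $\|p\|^2$ for the sum of the squared potentials over all wire blocks.

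Let $S$ be the set of stiff points of the circuit. Define a grid vector field $F_b$, supported in $S$, as follows. On battery $k$ it equals $b_kY'(y_1)e_1$ in the coordinates of that battery, and off the batteries it is zero.

For a real function $g$ on blocks, the *residual vector* $r(g)$ has an entry $g(Q)-g(Q')$ for each pair of full blocks with a common face. It also has an entry
$$
4g(Q_{00})+g(Q_{04})-4g(Q_{20})-g(Q_{24})
$$
for each lever, in the coordinates of that lever.

**Lemma 3.4** (from circuits to grid functions). *Consider a circuit of $T$ blocks contained in $[\ell,N-\ell]^d$, and set $\eta:=\sqrt T\,\ell^22^{-m}$.*

*(a) For every state $p$ with battery values $b$ there is a grid function $v_p$, equal on each wire to its potential, such that*
$$
\|v_p\|\le C\ell^{d/2}\|p\|,\qquad \|\nabla_Nv_p-F_b\|_S\le C\eta\|p\|.
$$

*(b) Every grid function $v$ satisfies*
$$
\|r(\Pi v)\|\le C\ell^{d/2}\|\nabla_Nv\|_S+C\eta\|v-\bar v\|.
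$$

*Proof.* (a) Give each lever the local function $p_0+(p_1-p_0)\Phi$, and give battery $k$ the local function $p_-+b_kY(y_1)$. By (3.3) and Lemma 3.2, a local function equals the prescribed potential on each lead of its device. Its gradient equals $F_b$ at the stiff points of the device.

We glue these functions with the partition of unity
$$
\psi_z(y):=\prod_{j=1}^d\big(Y(y_j-z_j+\ell)-Y(y_j-z_j)\big),\qquad z\in\ell\mathbb Z^d.
$$
On a block, $\psi_z$ vanishes unless $z$ is one of its corners. If $z$ lies in a device, let $h_z$ be the local function of that device. If $z$ lies in a wire and in no device, let $h_z$ be the potential of the wire. Otherwise let $h_z=0$. Set $v_p:=\sum_z\psi_zh_z$.

By Definition 3.3, on each block of the circuit the functions $h_z$ of all corners coincide. Therefore $v_p$ equals the potential on each wire and the local function on each device. In particular, $\nabla v_p=F_b$ on $S$.

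By (3.2), $v_p$ is a linear combination of at most $CT$ tame functions whose supports have bounded overlap. The coefficient vector has Euclidean norm at most $C\|p\|$. This gives the first estimate. The second follows from Lemma 2.3 and the Cauchy–Schwarz inequality.

(b) Each entry of $r(\Pi v)$ has the form $\langle\nabla\cdot\sigma,v\rangle$, where $\sigma$ is tame and vanishes at the grid points outside $S$. For a lever this is Lemma 3.2(b). For full blocks $Q_i$ and $Q_{i+e_1}$ take
$$
\sigma:=(Y_{i_1}-Y_{i_1+1})(y_1)\prod_{j\ge2}Y'_{i_j}(y_j)\,e_1,
$$
and proceed likewise in the other directions. Residuals vanish on constants, so we may replace $v$ by $v-\bar v$. Lemma 2.3 and the skew-symmetry of $D_j$ then bound the entry by
$$
|\langle\sigma,\nabla_Nv\rangle|+C\ell^22^{-m}\|v-\bar v\|.
$$
There are at most $CT$ such fields. They satisfy $\|\sigma\|\le C\ell^{d/2}$, and their supports have bounded overlap. Summing the squares completes the proof. ∎

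We now build a circuit for a given matrix. The estimates must not lose powers of $n$, since such losses would reappear in the contrast.

**Lemma 3.5** (from matrices to circuits). *Let $B$ have the sparsity pattern of Definition 2.1, with entries $\pm\sum_{j=1}^\beta a_j2^{-j}$, $a_j\in\{0,1\}$. There are an integer $\Gamma\le(2q\beta)^C$ and a circuit in a cube of $\Gamma n$ blocks per side, with one battery for each equation. For each unknown $k$ there are two wire blocks $Q^k,O^k$ such that the map $X(g):=(g(Q^k)-g(O^k))_k$ has the following properties.*

*(a) For every $x$ there is a state $p$ with battery values $Bx$, such that $X(p)=x$ and $\|p\|\le\Gamma\|x\|$.*

*(b) For every function $g$ on blocks, $\|BX(g)\|\le\Gamma\|r(g)\|$.*

*The arrangement of blocks does not depend on $m$, and it can be computed in $(2q\beta)^Cn^d$ operations.*

*Proof.* Write $[p_0;p_1,p_2]$ for the relation $5p_0=4p_1+p_2$.

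*Step 1: arithmetic.* Give each site a *ground* variable $o$, and measure all its values relative to $o$. Eliminating the auxiliary variables $s,t,t'$ from
$$
[t;o,y],\qquad[t;t',o],\qquad[s;t',x],\qquad[s;o,z]
$$
leaves exactly $z-o=(x-o)+(y-o)$. So four levers perform an addition or a subtraction. With $x$ and $y$ the same variable, they halve $z$. Multiplication of $x$ by $\sum a_j2^{-j}$ is then carried out by
$$
z_{\beta+1}=0,\qquad z_j=\tfrac12(z_{j+1}+a_jx),\quad j=\beta,\dots,1.
$$
This recursion amplifies neither values nor errors by more than a constant factor.

Each site holds its own unknowns and copies of those of its neighbors. It evaluates its components of $Bx$, and places a battery between the ground and each result. This takes $O(q^2\beta)$ variables and devices. Finally, we impose *links* between neighboring sites: their grounds are equal, and each copy equals its original.

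*Step 2: crossings.* The relations
$$
[s;y,x],\qquad[s;y',x],\qquad[s;y,x']
$$
say that $x'=x$, $y'=y$ and $s=(4y+x)/5$. Put $x,y,x',y'$ on the sides of a square, in this cyclic order, and put $s$ at its center. Each of the three levers joins $s$ to two consecutive sides, so the diagram is planar. As reflected levers are available, it can be realized in a square of boundedly many blocks. This is the linear version of the classical crossover made of three exclusive-or gates; see [11].

*Step 3: layout.* Give each site a planar square with $O(q^2\beta)$ horizontal and vertical tracks, spaced a large fixed number of blocks apart. Each variable occupies one horizontal and one vertical track, joined where they meet. Each device sits in the margin, at the ends of consecutive horizontal tracks of its own, one for each lead. Each of these tracks is joined to the vertical track of the appropriate variable.

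A link between adjacent squares occupies a straight track of its own through both squares, joined to the two variables. Links across opposite sides of a square use disjoint sets of tracks, which is arranged by parity. At every other intersection of occupied tracks we insert the crossing of Step 2.

For $d=3$, lay out each plane of sites in this way, one block thick, and stack the planes three blocks apart. A link between two planes occupies the same horizontal track in both squares, and a straight wire joins the ends of the two tracks.

*Step 4: estimates.* Mark one block on the tracks of each variable. Let $Q^k$ and $O^k$ be the marked blocks of the unknown $k$ and of the ground of its site.

For (a), set all grounds to zero and carry out Step 1. Every potential in the square of a site is at most $Cq$ times the largest $|x_k|$ at that site and its neighbors. The square contains at most $(2q\beta)^C$ blocks. Summing over the sites proves (a).

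For (b), give each variable the value of $g$ at its marked block. Consider the defects of these values in the lever relations, in the links, and in the battery relations with $b=0$. We can follow the wires block by block, and pass a crossing by subtracting two of its three relations. This writes each defect as a combination, with bounded coefficients, of at most $(2q\beta)^C$ entries of $r(g)$.

By Step 1, each component of $BX(g)$ is in turn a combination of at most $(2q\beta)^C$ defects, with coefficients at most $(2q\beta)^C$. All residuals involved are located at the site of the equation or at its neighbors. Each residual is therefore used by at most $Cq$ equations, and the Cauchy–Schwarz inequality gives (b). ∎

### 3.3. The reduction

We allow a convex perturbation $\Psi$, which will accommodate the CH equations. The choice $\Psi=0$ gives (1.1).

**Theorem 3.6** (universality). *Let $B$ be the matrix of an $(n,q,\kappa)$-lattice system in dimension $d\in\{2,3\}$. In $\tilde O(n^d)$ operations one can construct a two-phase mobility $M$ on a grid of odd size $N$, with*
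$$
N=\tilde O(n),\qquad K=\tilde O(\kappa^2),
$$
*and linear maps $\mathcal I$ and $\mathcal R$, each applicable in $\tilde O(n^d)$ operations, with the following property.*

*Let $b$ be arbitrary. Let $\Psi$ be a convex function on the grid functions of mean zero, with $0\le\Psi(v)\le\|\nabla_Nv\|^2$. Then $\phi:=\mathcal Ib$ has mean zero, and if $w$ minimizes*
$$
\tfrac12\|v\|_M^2-\langle\phi,v\rangle+\Psi(v) \tag{3.4}
$$
*over these functions, every $K^{-1/2}$-approximation $\tilde w$ of $w$ satisfies*
$$
\|\mathcal R\tilde w-B^{-1}b\|\le\tfrac12\|B^{-1}b\|. \tag{3.5}
$$

*Proof.* *Step 1: rounding.* Each row and each column of $B$ has at most $7q$ nonzero entries. Round them to the form in Lemma 3.5, with error at most $2^{-\beta}$, where $\beta:=\lceil\log_2(56q\kappa)\rceil$. The resulting matrix $\hat B$ satisfies $\|B-\hat B\|\le1/(8\kappa)$. With $x:=B^{-1}b$ and $\hat x:=\hat B^{-1}b$ we obtain
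$$
\|\hat B^{-1}\|\le\tfrac87\kappa,\qquad\|\hat x-x\|\le\tfrac17\|x\|. \tag{3.6}
$$

*Step 2: parameters.* Apply Lemma 3.5 to $\hat B$. Set
$$
N:=\ell(\Gamma n+2)+1,\qquad\sqrt K:=C_1\kappa\Gamma^2\ell^d,
$$
where the absolute constant $C_1\ge1$ will be fixed below. Then $N$ is odd, and we place the circuit in $[\ell,N-\ell]^d$. Let $m\ge9$ be the least integer for which
$$
\eta N\sqrt K\le1. \tag{3.7}
$$
The left-hand side is at most $C_1(nm\kappa\Gamma)^C2^{-m}$, so $m=O(\log(2nq\kappa))$. This gives the stated sizes of $N$ and $K$.

Let $M=K$ on $S$ and $M=1$ elsewhere, and define
$$
\mathcal Ib:=-\nabla_N\cdot(MF_b),\qquad\mathcal Rv:=X(\Pi v).
$$
The first map is applied by FFT and the second by local sums. The required values of the spline $Y'$ are computed in $m^{O(1)}$ operations.

*Step 3: comparison.* Up to an additive constant, (3.4) equals
$$
J(v):=\tfrac12\big\|\sqrt M(\nabla_Nv-F_b)\big\|^2+\Psi(v).
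$$
Let $p$ be the state that Lemma 3.5(a) associates with $\hat x$. Its battery values are $\hat B\hat x=b$. Let $v^\circ:=v_p-\bar v_p$, with $v_p$ from Lemma 3.4(a), so that $\mathcal Rv^\circ=\hat x$. Put $a:=\Gamma\ell^{d/2}\|\hat x\|$. Lemma 3.4(a), (2.1) and (3.7) give
$$
\|\nabla_Nv^\circ\|\le Ca,\qquad\sqrt K\,\|\nabla_Nv^\circ-F_b\|_S\le Ca.
$$
Since $F_b=0$ outside $S$, it follows that $J(w)\le J(v^\circ)\le Ca^2$. As $\Psi\ge0$, the triangle inequality yields $\|w-v^\circ\|_M\le Ca$. In particular $\|w\|_M\le C\sqrt K\,a$, and hence $\|\tilde w-w\|_M\le Ca$.

The error $e:=\tilde w-v^\circ$ therefore satisfies $\|e\|_M\le Ca$. Using (2.1), we conclude that
$$
\|\nabla_Ne\|_S\le\frac{Ca}{\sqrt K},\qquad\|e-\bar e\|\le CNa.
$$

*Step 4: decoding.* Lemma 3.4(b) and (3.7) now give $\|r(\Pi e)\|\le C\ell^{d/2}a/\sqrt K$. By Lemma 3.5(b) and (3.6),
$$
\|\mathcal R\tilde w-\hat x\|=\|X(\Pi e)\|\le\tfrac87\kappa\Gamma\|r(\Pi e)\|\le\frac{C\kappa\Gamma^2\ell^d}{\sqrt K}\|\hat x\|=\frac C{C_1}\|\hat x\|.
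$$
The constant $C$ does not depend on $C_1$, so we may take $C_1\ge4C$. Then (3.6) gives
$$
\|\mathcal R\tilde w-x\|\le\big(\tfrac14\cdot\tfrac87+\tfrac17\big)\|x\|\le\tfrac12\|x\|.\qquad∎
$$

## 4. Application: The cost of a variable mobility

### 4.1. Consequences for linear solvers

**Corollary 4.1** (transfer of solvers). *Let $\gamma\ge d$ and $\alpha\ge0$. Suppose that an algorithm computes an $\varepsilon$-approximation of the solution of (1.1), for every odd $N$, every two-phase $M$ and every $\phi$, in $\tilde O(N^\gamma K^\alpha)$ operations. Then:*

*(a) Every $(n,q,\kappa)$-lattice system in dimension $d$ can be solved in $\tilde O(n^\gamma\kappa^{2\alpha})$ operations.*

*(b) If $d=2$, every $n\times n$ system with $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$ can be solved in $\tilde O(n^\gamma(n\kappa)^{C\alpha})$ operations.*

*(c) If $d=3$, every such system with $\nu$ nonzero entries can be solved in $\tilde O(\nu^{\gamma/2}(\nu\kappa)^{C\alpha})$ operations.*

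*Proof.* (a) Start from $x^0=0$. Apply Theorem 3.6 with right-hand side $b-Bx^j$, and set $x^{j+1}:=x^j+\mathcal R\tilde w$. By (3.5), each step at least halves the error.

(b) At site $(i,j)$ introduce the unknowns $x_{ij}$ and $s_{ij}$. With the convention $s_{i0}=0$, impose
$$
x_{ij}=x_{i-1,j}\ \ (i>1),\qquad s_{ij}=s_{i,j-1}+A_{ij}x_{ij},\qquad s_{in}=b_i.
$$
This square system has bounded norm and bounded $q$. Eliminating the copies and the partial sums leaves $Ax=b$. The same elimination with an arbitrary right-hand side bounds the inverse by $Cn^C\kappa$. The full solution has norm at most $Cn^C\|A^{-1}b\|$. After rescaling, apply (a) with accuracy $c\varepsilon n^{-C}$.

(c) We use a standard routing argument; the volume $\nu^{3/2}$ goes back to [8]. Let $k:=\lceil\sqrt\nu\,\rceil$. List the nonzero entries twice along a path through a $k\times k$ square in the bottom face of the lattice, once by columns and once by rows. In the first list, give each entry a copy of the unknown of its column, and equate consecutive copies within a column. In the second list, form the partial sums of each row as in (b).

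Each copy must now travel from its position $(s_1,s_2)$ in the first list to its position $(t_1,t_2)$ in the second. Greedily assign heights in $\{1,\dots,2k\}$ so that entries with the same $s_2$, or the same $t_1$, receive different heights. This is possible because each entry has at most $2k-2$ conflicts, and it takes $O(k^3)$ operations.

Carry each copy by a chain of equalities up to its height, along the first axis, along the second axis, and down. Each site lies on at most four chains. We obtain a lattice system of side $2k$ with bounded $q$, and we conclude as in (b). ∎

**Remark 4.2** (the exponent $1/2$). Since $A_1\le A_M\le KA_1$, conjugate gradients preconditioned by $A_1$ achieve $(\gamma,\alpha)=(d,1/2)$. Part (a) then returns $\tilde O(n^d\kappa)$, the cost of conjugate gradients on the normal equations. Consider the unproved hypothesis that, for every $c>0$, no algorithm solves all three-dimensional lattice systems in $\tilde O(n^3\kappa^{1-c})$ operations. Under this hypothesis, $1/2$ is the least possible $\alpha$ for $\gamma=d=3$.

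### 4.2. The stationary Cahn–Hilliard equations

On the unit torus, the collocation form of the equations studied in [15] is
$$
u-u_\star=-N^2A_Mw,\qquad w+\lambda=u^3+N^2A_1u-f. \tag{4.1}
$$
The data are $M$, $f$ and $u_\star$, the last of mean zero. The unknowns are the constant $\lambda$ and the functions $u,w$ of mean zero. As in the analysis of [15], $M$ is prescribed independently of $u_\star$.

**Corollary 4.3** (CH solvers). *The conclusions of Corollary 4.1 also hold if the assumed algorithm computes an $\varepsilon$-approximation of the chemical potential $w$ in (4.1), for $f=0$, every odd $N$, every two-phase $M$ and every $u_\star$.*

*Proof.* On the functions of mean zero, let
$$
E(v):=\tfrac14\sum_yv(y)^4+\tfrac{N^2}2\|\nabla_Nv\|^2,
$$
and let $E^*$ be its convex conjugate. The second equation in (4.1) says that $w=E'(u)$, that is, $u=(E^*)'(w)$. With $u_\star:=N^2\phi$, the first equation then says that $w$ minimizes (3.4) for $\Psi:=N^{-2}E^*$.

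We have $E(0)=0$ and, by (2.1), $E(v)\ge2\pi^2\|v\|^2$. Hence
$$
0\le\Psi(v)\le\frac{\|v\|^2}{8\pi^2N^2}\le\|\nabla_Nv\|^2.
$$
Theorem 3.6 applies, and the proof of Corollary 4.1 is unchanged. ∎

### 4.3. Low-order preconditioners

A *graph Laplacian* on the grid is a symmetric matrix $\mathcal L$ with
$$
\langle\mathcal Lv,v\rangle=\sum_{y,z}c_{yz}\big(v(y)-v(z)\big)^2,\qquad c_{yz}\ge0.
$$
The weights may depend on $M$ in any way, and they may connect distant points. The unweighted $(2d+1)$-point Laplacian satisfies $\mathcal L\le A_M\le\frac{\pi^2}4K\mathcal L$. A single lever prevents any substantial improvement.

**Theorem 4.4** (graph Laplacian preconditioners). *For every $K\ge2$ and every odd $N\ge C\log K$ there is a two-phase mobility with the following property. If $\mathcal L$ is a graph Laplacian and $\mu_1\mathcal L\le A_M\le\mu_2\mathcal L$ with $\mu_1>0$, then*
$$
\frac{\mu_2}{\mu_1}\ge\frac{cK}{(\log K)^{2d}}.
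$$

*Proof.* Take the circuit consisting of one lever and its three leads. Choose $m=O(\log K)$ so that $\eta\ell^{d/2}\sqrt K$ is smaller than a suitable absolute constant. For the state $p=(0,1,-4)$, Lemma 3.4(a) and (2.1) give $\|v_p\|_M^2\le C\ell^d$.

Let $v:=\max\{v_p,0\}$. On the lever $v_p=\Phi$, so $v$ equals $0,0,1,0$ on $Q_{00},Q_{04},Q_{20},Q_{24}$, respectively. Thus $\|r(\Pi v)\|\ge4$. Also $\|v-\bar v\|\le\|v_p\|\le C\ell^{d/2}$. Lemma 3.4(b) yields $\|\nabla_Nv\|_S\ge c\ell^{-d/2}$, whence $\|v\|_M^2\ge cK\ell^{-d}$.

Truncation does not increase the energy of a graph Laplacian. Therefore
$$
cK\ell^{-d}\le\mu_2\langle\mathcal Lv,v\rangle\le\mu_2\langle\mathcal Lv_p,v_p\rangle\le C\frac{\mu_2}{\mu_1}\ell^d.\qquad∎
$$

### 4.4. The converse

The matrix $A_M$ is not local, so (1.1) could conceivably be harder than every lattice system. We rule this out when the dependence on the conditioning is polylogarithmic.

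**Theorem 4.5** (equivalence). *For $d\in\{2,3\}$ and $\gamma\ge d$, the following are equivalent.*

*(i) Problem (1.1) can be solved in $\tilde O(N^\gamma)$ operations for all $1\le M\le K$.*

*(ii) The same holds for all two-phase $M$.*

*(iii) Every $(n,q,\kappa)$-lattice system can be solved in $\tilde O(n^\gamma)$ operations.*

*Proof.* Clearly (i) implies (ii), and (ii) implies (iii) by Corollary 4.1. Assume (iii), and let $0<\varepsilon\le1/2$. For $|\xi|<\pi$,
$$
\xi=\int_0^1\frac{\sin\xi}{\cos^2(\xi/2)+s^2\sin^2(\xi/2)}\,ds,
$$
and $\cos(\xi/2)\ge1/N$ at the grid frequencies. Split $[0,1]$ into an initial interval of length at most $1/(4N)$ and $O(\log N)$ intervals of the form $[t,2t]$.

For each interval $I$, consider the complex disc of radius $|I|$ about its midpoint. On the first disc $|s|^2\le1/(2N^2)$, and on the others $\operatorname{Re}s^2\ge0$. So the integrand is analytic and bounded by $2N^2$ on every disc. Comparison with Taylor polynomials shows that $k$-point Gauss quadrature on each interval has total error $O(N^24^{-k})$.

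Let $\tau:=c\varepsilon N^{-3}K^{-2}$. We obtain $O(\log^2(NK/\varepsilon))$ nodes $s_l$ and positive weights $\omega_l$ of sum one such that
$$
\tilde D_j:=\sum_l\omega_lD_j^0T_{jl}^{-1}\qquad\text{satisfies}\qquad\|\tilde D_j-D_j\|\le\tau.
$$
Here $D_j^0$ is the centered difference, and $T_{jl}$ is the three-point operator with symbol $\cos^2(\xi_j/2)+s_l^2\sin^2(\xi_j/2)$. It suffices to compute the nodes and weights to $O(\log(NK/\varepsilon))$ digits.

The symmetric operator $\tilde A:=\tau I-\sum_j\tilde D_jM\tilde D_j$ preserves the functions of mean zero. It satisfies $\tilde A\ge\tau I$ and $\|\tilde A-A_M\|\le CK\tau$. By (2.1), the function $w':=\tilde A^{-1}\phi$ therefore obeys
$$
\|w'-w\|_M\le CN^3K^{3/2}\tau\|w\|_M\le\tfrac\varepsilon2\|w\|_M.
$$
The equation $\tilde Aw'=\phi$ is equivalent to the system
$$
T_{jl}y_{jl}=w',\qquad\sigma_j=M\sum_l\omega_lD_j^0y_{jl},\qquad T_{jl}z_{jl}=\sigma_j,\qquad\tau w'-\sum_{j,l}\omega_lD_j^0z_{jl}=\phi,
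$$
which couples only nearest neighbors on the torus. Since $\|T_{jl}^{-1}\|\le N^2$ and $\|\tilde A^{-1}\|\le1/\tau$, block elimination bounds its condition number by $(NK/\varepsilon)^C$.

Fold each coordinate by $t\mapsto\min\{t,N-t\}$ and rescale. The result is a lattice system with $n=(N+1)/2$ and $q=O(\log^2(NK/\varepsilon))$. Its solution has norm at most $(NK/\varepsilon)^C\|w\|_M$. Solving it with relative error $(\varepsilon/NK)^{C'}$, for a sufficiently large absolute constant $C'$, gives an $\varepsilon$-approximation of $w$. This proves (i). ∎

## 5. Conclusion

Under Fourier collocation, a scalar mobility with two values can impose an affine relation among three potentials. This is enough to encode any invertible nearest-neighbor system on a grid, at a contrast that is essentially the square of its condition number. In the worst case, then, removing the dependence on the mobility ratio observed in [15] requires a nearly linear solver for all lattice systems. In three dimensions, even lowering the exponent $1/2$ requires an algorithm for such systems better than any we know. The standard finite difference discretization of the same diffusion equation already has a nearly linear solver.

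Our construction needs stripes at the grid scale. We leave open whether (1.1) admits a nearly linear solver with polylogarithmic dependence on $K$ when every feature of $M$ is many grid points wide.
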